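# A Short Proof of the Regret Bound for Minimum Bayes Risk Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum Bayes Risk (MBR) decoding selects the candidate with the highest average utility against $n$ sampled references. Ichihara et al. (2025) state that, for inner-product utilities, its regret is $O(n^{-1/2})$ with probability at least $1-\delta$, up to a Wasserstein term for model error. We prove their bound by one short induction followed by Markov's inequality. The proof is self-contained, keeps their leading constant, and removes their dimension-dependent term. It uses no Rademacher complexity, chaining, bounded differences inequality, or union bound. The printed statement needs two corrections: the candidates must include an optimal output, and $\delta$ cannot be too close to $1$. The short proof covers $\delta\le 5/7$, which includes every $\delta$ for which the original derivation yields the stated constant. A separate supplement shows that the printed inequality is valid exactly for $\delta\le e^{-1/18}$.

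## 1 Introduction

MBR decoding (Kumar and Byrne, 2004) chooses a text by its expected utility under a language model. In practice the expectation is replaced by an average over samples, and quality improves as the sample grows (Eikema and Aziz, 2022; Freitag et al., 2022).

Ichihara et al. (2025) give a quantitative account of this behavior. Their argument splits the regret into four terms and combines Hoeffding's inequality, a uniform law of large numbers, a chaining estimate of Rademacher complexity, and a coupling. We show that the coupling and one elementary induction suffice.

> **Theorem** (Convergence Rate of MBR Decoding; Informal). For an inner-product utility, MBR decoding with $n$ references is with high probability within $O(n^{-1/2})$ of the best candidate, apart from model error. The constant does not depend on the embedding dimension or on the number of candidates.

The decoder sees its references only through their mean embedding, so we only have to control one sum $S_n$ of centered vectors. Adding a summand to $\exp(\|S_k\|^2/r)$ costs no more, in expectation, than lowering $r$ by one and multiplying by $r/(r-1)$. These factors telescope.

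Our contributions are this argument (Lemma 1), the two MBR regret bounds of Ichihara et al. that follow from it (Theorems 1 and 2), and a determination of when their main inequality is true (Proposition 1). Section 4 compares the proof with the existing routes.

## 2 Background and Notations

Fix an input, and let $\mathcal Y$ be a finite or countable set of outputs. Let $P_{\rm human}$ and $P_{\rm model}$ be distributions on $\mathcal Y$, and let $u:\mathcal Y\times\mathcal Y\to[0,1]$ be a utility. Norms are Euclidean and $\log$ is the natural logarithm. Maximizers are assumed to exist, and ties are broken arbitrarily.

The references $\mathcal Y^n_{\rm ref}=(Y_1,\dots,Y_n)$ are drawn independently from $P_{\rm model}$. The human, model, and Monte Carlo objectives are

$$u_h(y)=\mathbb E_{Y\sim P_{\rm human}}u(y,Y),\qquad u_m(y)=\mathbb E_{Y\sim P_{\rm model}}u(y,Y),\qquad \widehat u_m(y)=\frac1n\sum_{i=1}^n u(y,Y_i).$$

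Given a nonempty candidate set $\mathcal H\subseteq\mathcal Y$, which may depend on the references, the optimal output and the decoded output are

$$y^*\in\arg\max_{y\in\mathcal Y}u_h(y),\qquad \hat y\in\arg\max_{y\in\mathcal H}\widehat u_m(y).$$

## 3 Analysis of MBR Decoding

### 3.1 Problem Setting

The quantity to be bounded is $\mathrm{Regret}_n=u_h(y^*)-u_h(\hat y)$. Theorem 1 of Ichihara et al. (2025) asserts the following under Assumptions 1 and 2 below. For embedding dimension $d\ge4$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\mathrm{Regret}_n\le 3\sqrt{\frac1n\log\frac1\delta}+\frac{36}{n}\sqrt{d\log d}+2\,\mathrm{WD}(P_{\rm human},P_{\rm model}).\tag{1}$$

Here WD is the Wasserstein distance, defined in Appendix B. Two points in this statement need care.

**The candidate set.** Their standing assumption is $\mathcal H=\mathcal Y$, and their proof uses $\widehat u_m(y^*)\le\widehat u_m(\hat y)$. Their displayed decoder, however, maximizes over $\mathcal Y^n_{\rm ref}$, and for that decoder (1) is false. We treat both readings together by allowing any $\mathcal H$ and writing

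$$\mathrm{Gap}(\mathcal H)=u_h(y^*)-\max_{y\in\mathcal H}u_h(y).$$

This is zero when $y^*\in\mathcal H$, and no decoder restricted to $\mathcal H$ has smaller regret.

**The confidence level.** Their derivation ends by replacing $\sqrt{2\log(4/\delta)}$ with $3\sqrt{\log(1/\delta)}$. That step requires $\delta\le16^{-1/7}\approx0.673$, and (1) itself is false for $\delta$ near $1$.

Proposition 1 establishes both failures.

### 3.2 The Analysis of $\mathrm{Regret}_n$

> **Assumption 1** (Inner-Product Utility). There is a map $\alpha:\mathcal Y\to\mathbb R^d$ with $u(y,y')=\alpha(y)^\top\alpha(y')$.

Since $0\le u\le1$, we have

$$\|\alpha(y)\|\le1,\qquad \|\alpha(y)-\alpha(y')\|^2=u(y,y)+u(y',y')-2u(y,y')\le2.\tag{2}$$

Let $\mu_h$, $\mu_m$ and $\hat\mu$ be the means of $\alpha$ under $P_{\rm human}$, under $P_{\rm model}$, and over the references. The three objectives are the inner products of $\alpha(y)$ with these vectors.

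Let $y^\circ$ maximize $u_h$ on $\mathcal H$, and put $v=\alpha(y^\circ)-\alpha(\hat y)$. Then $\|v\|\le\sqrt2$ by (2), and $v^\top\hat\mu\le0$ by the choice of $\hat y$. Hence, for every realization of the sample,

$$\mathrm{Regret}_n-\mathrm{Gap}(\mathcal H)=v^\top\mu_h\le v^\top(\mu_m-\hat\mu)+v^\top(\mu_h-\mu_m).\tag{3}$$

**Analysis of the sampling error.** The first term is at most $\sqrt2\,\|\hat\mu-\mu_m\|$, which the following lemma controls.

> **Lemma 1** (Exponential Moment of the Sampling Error). Under Assumption 1, let $\mu$ be the mean of $\alpha$ under any distribution on $\mathcal Y$, and let $\hat\mu$ be its average over $n$ independent draws. Put $Z=\sqrt{2n}\,\|\hat\mu-\mu\|$. Then for every $c>2$,
> $$\mathbb E\,e^{Z^2/c}\le\frac{c}{c-2}.$$

The proof is the induction in Appendix C.

**Analysis of the model error.** We treat the second term as Ichihara et al. do.

> **Assumption 2** (Smooth Utility). There is a cost function $C$ such that $|u(y,y')-u(y,y'')|\le C(y',y'')$ for all $y,y',y''$.

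> **Lemma 2** (Bound on the Model Error). Under Assumption 2, every $y$ satisfies $|u_h(y)-u_m(y)|\le\mathrm{WD}(P_{\rm human},P_{\rm model})$.

The proof is in Appendix D.

**Upper bound of $\mathrm{Regret}_n$.** The two lemmas give the main result.

> **Theorem 1** (Regret Bound for MBR Decoding). Under Assumptions 1 and 2, for all $n,d\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
> $$\mathrm{Regret}_n\le\mathrm{Gap}(\mathcal H)+3\sqrt{\frac1n\log\Big(1+\frac{2}{7\delta}\Big)}+2\,\mathrm{WD}(P_{\rm human},P_{\rm model}).$$
> In particular, if $\mathcal H=\mathcal Y$ and $\delta\le5/7$, then (1) holds, even with its term $\frac{36}{n}\sqrt{d\log d}$ deleted.

*Proof.* Let $Z=\sqrt{2n}\,\|\hat\mu-\mu_m\|$. By Cauchy–Schwarz and Lemma 2 at $y^\circ$ and $\hat y$, the right side of (3) is at most $Z/\sqrt n+2\,\mathrm{WD}$. By Lemma 1, the nonnegative variable $e^{Z^2/9}-1$ has mean at most $2/7$. By Markov's inequality, it exceeds $2/(7\delta)$ with probability at most $\delta$. This proves the bound. Finally, $1+2/(7\delta)\le1/\delta$ when $\delta\le5/7$. ∎

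### 3.3 On the Size of the Training Dataset

The second regret bound of Ichihara et al. concerns a model that memorizes its training data.

> **Assumption 3** (Empirical Model). $P_{\rm model}$ is the empirical distribution of a dataset $D$ of $|D|$ independent draws from $P_{\rm human}$. Given $D$, the references are independent draws from $P_{\rm model}$.

In this setting the regret is written $\mathrm{Regret}_{n,D}$. Both terms of (3) are now sampling errors, so Lemma 1 applies to each.

> **Theorem 2** (Regret Bound with a Training Dataset). Under Assumptions 1 and 3, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
> $$\mathrm{Regret}_{n,D}\le\mathrm{Gap}(\mathcal H)+4\Big(\frac1{\sqrt n}+\frac1{\sqrt{|D|}}\Big)\sqrt{\log\Big(1+\frac1{7\delta}\Big)}.$$
> For $\delta\le6/7$, the logarithm is at most $\log(1/\delta)$.

The proof is in Appendix E. For $\mathcal H=\mathcal Y$ and $\delta\le6/7$, this is their Theorem 2 with the term $\frac{36}{n}\sqrt{d\log d}$ deleted.

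### 3.4 Extended Analysis

**Kernel utilities.** The proofs above use only inner products. They apply unchanged to any positive semidefinite kernel $u$ with values in $[0,1]$, with $\alpha$ its feature map.

**Sampled candidates.** If $\mathcal H=\mathcal Y^n_{\rm ref}$, then $\mathrm{Gap}(\mathcal H)=0$ whenever $y^*$ is sampled. For $\delta\le5/7$, Theorem 1 therefore gives (1) with probability at least $1-\delta-(1-P_{\rm model}(y^*))^n$.

**The exact range of the printed inequality.** The next result is a supplement. Theorems 1 and 2 do not depend on it.

> **Proposition 1** (Validity of the Printed Bound). Fix $\delta\in(0,1)$, and consider all instances with $n\ge1$ and $d\ge4$ that satisfy Assumptions 1 and 2.
>
> (a) If $\mathcal H=\mathcal Y^n_{\rm ref}$, then in some instance (1) holds with probability less than $1-\delta$.
>
> (b) If $\mathcal H=\mathcal Y$, then (1) holds with probability at least $1-\delta$ in every instance if and only if $\delta\le e^{-1/18}\approx0.946$.

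The proof is in Appendix F. The only positive case not covered by Theorem 1 is $5/7<\delta\le e^{-1/18}$. There the promised success probability is below $2/7$, and the original derivation does not apply.

## 4 Comparison of Proofs

Every route below can treat the model error by Lemma 2, so we compare their treatment of the sampling error.

**Uniform convergence.** Ichihara et al. apply Hoeffding's inequality at $y^*$ and a uniform concentration theorem at $\hat y$, and join them by a union bound. The uniform theorem rests on bounded differences and symmetrization. It leaves a Rademacher complexity to be estimated, which they do by chaining or, for kernels, by a second-moment calculation. Their chaining estimate, of order $1/n$, cannot be correct: two orthonormal embeddings sampled uniformly already have complexity of order $n^{-1/2}$. Our proof needs none of these steps.

**Bounded differences.** The shortest standard route we know combines Cauchy–Schwarz with the usual concentration proof for mean embeddings (Gretton et al., 2012; Tolstikhin et al., 2017, Proposition A.1). One estimates $\mathbb EZ$ by a variance calculation and bounds $Z-\mathbb EZ$ by the inequality of McDiarmid (1989). Written out, that inequality needs a Doob martingale, a bound on its conditional ranges, an iteration of Hoeffding's lemma, and a Chernoff optimization. Our proof keeps only the iteration of Hoeffding's lemma. Applied to the squared norm, it accounts for the mean and the fluctuations together.

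**Vector martingales.** The inequality of Pinelis (1994), applied with $\|\alpha(Y_i)-\mu_m\|\le\sqrt2$, gives $Z\le\sqrt{8\log(2/\delta)}$ with probability at least $1-\delta$. This has the right rate, but it gives the constant $3$ in (1) only for $\delta\le2^{-8}$.

## 5 Conclusions

The regret of MBR decoding with an inner-product utility is controlled by the error of one mean vector. A telescoping induction bounds the exponential moment of that error. Markov's inequality then yields both MBR regret bounds of Ichihara et al. (2025), in corrected form and without dependence on the dimension.

## 6 Limitations

**Assumptions.** The utility must be an inner product or a kernel, and the references must be independent. We do not revisit the results of Ichihara et al. on maximum-a-posteriori decoding.

**Confidence levels near one.** The short proof gives a bound for every $\delta$, but it gives (1) itself only for $\delta\le5/7$. The extension to $e^{-1/18}$ cites two substantial theorems, and we do not claim that it is elementary. Their Theorem 2 holds for $\delta\le6/7$ and fails for $\delta>e^{-1/32}$ (Appendix F.3). We have not determined its exact threshold.

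## References

- K. Chaudhuri, Y. Freund, and D. Hsu. 2009. A parameter-free hedging algorithm. *NeurIPS*.
- J. DeNero, D. Chiang, and K. Knight. 2009. Fast consensus decoding over translation forests. *ACL-IJCNLP*.
- B. Eikema and W. Aziz. 2022. Sampling-based approximations to minimum Bayes risk decoding for neural machine translation. *EMNLP*.
- R. Eldan, D. Mikulincer, and A. Zhai. 2020. The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability*, 48. arXiv:1806.09087.
- M. Freitag, D. Grangier, Q. Tan, and B. Liang. 2022. High quality rather than high model probability: minimum Bayes risk decoding with neural metrics. *TACL*, 10.
- A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. 2012. A kernel two-sample test. *JMLR*, 13.
- W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *JASA*, 58.
- Y. Ichihara, Y. Jinnai, K. Ariu, T. Morimura, and E. Uchibe. 2025. Theoretical guarantees for minimum Bayes risk decoding. arXiv:2502.12685.
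- T. Juškevičius and M. Šileikis. 2026. Concentration inequalities for vector-valued martingales. arXiv:2610.31449.
- H. Kamigaito, H. Deguchi, Y. Sakai, K. Hayashi, and T. Watanabe. 2024. Theoretical aspects of bias and diversity in minimum Bayes risk decoding. arXiv:2410.15021.
- S. Kumar and W. Byrne. 2004. Minimum Bayes-risk decoding for statistical machine translation. *HLT-NAACL*.
- S. Kwapień. 1994. A remark on the median and the expectation of convex functions of Gaussian vectors. *Probability in Banach Spaces 9*.
- C. McDiarmid. 1989. On the method of bounded differences. *Surveys in Combinatorics*.
- H. B. McMahan and F. Orabona. 2014. Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. *COLT*.
- I. Pinelis. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22.
- I. Tolstikhin, B. Sriperumbudur, and K. Muandet. 2017. Minimax estimation of kernel mean embeddings. *JMLR*, 18.
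- J. Vamvas and R. Sennrich. 2024. Linear-time minimum Bayes risk decoding with reference aggregation. arXiv:2402.04251.

## A Related Works

**Analysis of MBR decoding.** The regret formulation, the assumptions, and the coupling argument of Lemma 2 are due to Ichihara et al. (2025). Kamigaito et al. (2024) study a different decomposition, into bias and diversity. Replacing the references by their mean representation is an established way to accelerate MBR decoding (DeNero et al., 2009; Vamvas and Sennrich, 2024).

**Concentration of mean embeddings.** Reducing a uniform deviation to the norm of one vector is standard in kernel methods (Gretton et al., 2012), and dimension-free sub-Gaussian tails for that norm are classical. The closest proofs are inductions on a function of the norm: Pinelis (1994) uses a hyperbolic cosine, and Juškevičius and Šileikis (2026) use even convex functions with convex second derivative.

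**Potentials in online learning.** Exponentials of a square with a time-varying scale appear in Chaudhuri et al. (2009) and, in Hilbert space, in McMahan and Orabona (2014). Our induction uses a potential of this type. What we add is the one-step inequality (5), with its exact telescoping, and its application to MBR decoding. We are not aware of an earlier appearance of (5).

## B A Useful Lemma and a Definition

> **Lemma 3** (Hoeffding, 1963). If a real random variable $W$ lies in an interval of length $\ell$, then $\log\mathbb Ee^{W}\le\mathbb EW+\ell^2/8$.

*Proof.* Let $\psi(t)=\log\mathbb Ee^{tW}$, so that $\psi(0)=0$ and $\psi'(0)=\mathbb EW$. The value $\psi''(t)$ is the variance of $W$ under the law reweighted by $e^{tW}$. It is at most $\ell^2/4$, because $W$ is within $\ell/2$ of the midpoint of the interval. Taylor's theorem at $t=1$ gives the claim. ∎

**Definition** (Wasserstein Distance). $\mathrm{WD}(P,Q)$ is the infimum of $\mathbb E\,C(Y',Y'')$ over all couplings of $Y'\sim P$ and $Y''\sim Q$.

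## C Proof of Lemma 1

Let $X_1,\dots,X_n$ be the embeddings of the draws, and let $S_k=\sum_{i\le k}(X_i-\mu)$. We show by induction on $k$ that

$$\mathbb E\,e^{\|S_k\|^2/r}\le\frac{r}{r-k}\qquad\text{for all real }r>k.\tag{4}$$

The lemma is the case $k=n$, $r=cn/2$. The case $k=0$ is trivial.

Let $k\ge1$. Condition on $S_{k-1}=s$ and put $z=s-\mu$. By (2),

$$\|S_k\|^2=\|z+X_k\|^2\le\|z\|^2+2z^\top X_k+1.$$

The right side has mean $\|s\|^2-\|\mu\|^2+1$. Again by (2), it lies in an interval of length $2\sqrt2\,\|z\|$. Lemma 3 therefore gives

$$\log\mathbb E\big[e^{\|S_k\|^2/r}\,\big|\,S_{k-1}=s\big]\le\frac1r\Big(\|s\|^2-\|\mu\|^2+1+\frac{\|s-\mu\|^2}{r}\Big)\le\frac1r+\frac{\|s\|^2}{r-1}.\tag{5}$$

The last step is the Cauchy–Schwarz inequality $(\|s\|+\|\mu\|)^2\le r\big(\frac{\|s\|^2}{r-1}+\|\mu\|^2\big)$.

Exponentiate (5) and average over $s$. Using $e^{1/r}\le r/(r-1)$ and the induction hypothesis with $r-1>k-1$, we obtain

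$$\mathbb E\,e^{\|S_k\|^2/r}\le\frac{r}{r-1}\cdot\frac{r-1}{r-k}=\frac r{r-k}.\qquad∎$$

## D Proof of Lemma 2

For any coupling of $Y'\sim P_{\rm human}$ and $Y''\sim P_{\rm model}$,

$$|u_h(y)-u_m(y)|=\big|\mathbb E[u(y,Y')-u(y,Y'')]\big|\le\mathbb E\,C(Y',Y'').$$

Take the infimum over couplings. ∎

## E Proof of Theorem 2

Put $Z=\sqrt{2n}\,\|\hat\mu-\mu_m\|$ and $Z'=\sqrt{2|D|}\,\|\mu_m-\mu_h\|$. By (3),

$$\mathrm{Regret}_{n,D}-\mathrm{Gap}(\mathcal H)\le\frac{Z}{\sqrt n}+\frac{Z'}{\sqrt{|D|}}=\Big(\frac1{\sqrt n}+\frac1{\sqrt{|D|}}\Big)V,$$

where $V$ is a convex combination of $Z$ and $Z'$ with deterministic weights. Apply Lemma 1 with $c=16$ to $Z'$, and to $Z$ conditionally on $D$. Convexity of $x\mapsto e^{x^2/16}$ then gives $\mathbb Ee^{V^2/16}\le8/7$. By Markov's inequality, $e^{V^2/16}-1\le1/(7\delta)$ with probability at least $1-\delta$. ∎

## F Proof of Proposition 1

In both counterexamples we take $P_{\rm human}=P_{\rm model}$ and $C(y',y'')=\mathbb I(y'\ne y'')$, so that $\mathrm{WD}=0$. Outputs are identified with their embeddings. We write $e_i$ for the basis vectors and $\mathbf 1$ for the all-ones vector, and put $T=\sqrt n(\hat\mu-\mu_m)$.

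### F.1 Sampled candidates

Let $d=4$ and $\mathcal Y=\{e_1,e_2,e_3,e_4,\mathbf 1/2\}$. Give $\mathbf 1/2$ probability $p=n^{-2}$, and divide the remaining probability equally. Then

$$u_h(\mathbf 1/2)-u_h(e_i)=\frac p2+\frac{1-p}4\ge\frac14.$$

With probability at least $1-1/n$, the output $\mathbf 1/2$ is not sampled, and the regret is at least $1/4$. The right side of (1) tends to $0$ as $n\to\infty$. This proves (a).

### F.2 Validity for $5/7<\delta\le e^{-1/18}$

We use two published results, in this subsection only.

- **Kwapień (1994).** If $G$ is a centered Gaussian vector in $\mathbb R^d$ and $f$ is convex and Lipschitz, then $\Pr(f(G)\le\mathbb Ef(G))\ge1/2$.
- **Eldan, Mikulincer, and Zhai (2020, Theorem 1).** Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in $\mathbb R^d$ with covariance $\Sigma$ and $\|\xi_i\|\le\beta$. Then $n^{-1/2}\sum_i\xi_i$ can be coupled with $G\sim N(0,\Sigma)$ so that their mean squared distance is at most $\beta^2d(32+2\log_2n)/n$.

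Let $f(x)=\sup_y(\alpha(y)-\alpha(y^*))^\top x$. By (2), $f$ is convex and $\sqrt2$-Lipschitz, and $f(x)+f(-x)\le\sqrt2\,\|x\|$. Taking $y^\circ=y^*$ in (3) and using Lemma 2 gives $\mathrm{Regret}_n\le f(T)/\sqrt n+2\,\mathrm{WD}$. In the present range, $3\sqrt{\log(1/\delta)}\ge1/\sqrt2$ and $1-\delta<3/10$. It therefore suffices to prove

$$\Pr\Big(f(T)\le\frac1{\sqrt2}+36\sqrt{\frac{d\log d}{n}}\Big)\ge\frac3{10}.\tag{6}$$

Let $X,X'$ be the embeddings of two independent draws from $P_{\rm model}$. Put $\Sigma=\operatorname{Cov}X$, $M=\mathbb EXX^\top$, and $\tau=\operatorname{tr}M\le1$. Since $X^\top X'\in[0,1]$,

$$\|\mu_m\|^2=\mathbb EX^\top X'\ge\mathbb E(X^\top X')^2=\operatorname{tr}(M^2)\ge\tau^2/d.$$

Hence $\operatorname{tr}\Sigma\le\tau-\tau^2/d\le1-1/d$. For $G\sim N(0,\Sigma)$, symmetry gives

$$\mathbb Ef(G)\le\frac{\mathbb E\|G\|}{\sqrt2}\le\sqrt{\frac{1-1/d}{2}}\le\frac1{\sqrt2}-\frac1{3d}.$$

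Put $a^2=20d(32+2\log_2n)/n$. The coupling with $\beta=\sqrt2$ gives $\mathbb E(f(T)-f(G))^2\le a^2/5$. By Markov's inequality and Kwapień's theorem, with probability at least $\frac12-\frac15=\frac3{10}$,

$$f(T)\le\frac1{\sqrt2}-\frac1{3d}+a.$$

Since $d\ge4$, we have $32\le16\log_2d$. There are two cases.

- If $n\le d^{10}$, then $a^2\le720\,d\log_2(d)/n\le36^2\,d\log(d)/n$.
- If $n>d^{10}$, then $a^2\le720\,d^{-9}\log_2d\le1/(9d^2)$. Here we use that $a$ decreases in $n$ and that $6480\log_2d\le d^7$ for $d\ge4$.

In either case (6) follows. Together with Theorem 1, this proves the "if" part of (b).

### F.3 Failure for $\delta>e^{-1/18}$

Choose $t$ with $3\sqrt{\log(1/\delta)}<t<1/\sqrt2$. Let $\Phi$ be the standard normal distribution function, and define $q\in\mathbb R^d$ by $q_i=\Phi^{-1}(i/(d+1))$. Let $q_+$ be its coordinatewise positive part. Put $w=q_+/\|q_+\|$ and $b=w^\top\mathbf 1/d$. Then $b\ge1/d$. Also $b\sqrt d\le1/\sqrt2$, because $w$ has at most $d/2$ nonzero coordinates.

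Let $\mathcal Y$ consist of $e_1,\dots,e_d$, all coordinate permutations $\pi w$ of $w$, and $y^*=(b+t/\sqrt n)\mathbf 1$. For fixed $d$ and large $n$, these are nonnegative vectors of norm at most $1$, so $0\le u\le1$. Let both distributions be uniform on $e_1,\dots,e_d$. Then

$$u_h(y^*)=\widehat u_m(y^*)=b+\frac t{\sqrt n},\qquad u_h(y)\le b\quad(y\ne y^*),\qquad \widehat u_m(\pi w)=b+\frac{(\pi w)^\top T}{\sqrt n}.$$

So the regret is at least $t/\sqrt n$ on the event $E=\{\max_\pi(\pi w)^\top T>t\}$.

As $n\to\infty$, $T$ converges in distribution to $G=(g-\bar g\mathbf 1)/\sqrt d$, where $g\sim N(0,I_d)$ and $\bar g$ is the average of its coordinates. If $g^\uparrow$ is $g$ sorted in increasing order, then

$$\max_\pi(\pi w)^\top G\ge\frac{\|q_+\|}{\sqrt d}-\frac{\|g^\uparrow-q\|}{\sqrt d}-|\bar g|.$$

Now let $d\to\infty$. The empirical distributions of the coordinates of $q$ and, almost surely, of $g$ converge to $N(0,1)$ weakly and in second moment. They therefore converge in quadratic Wasserstein distance. The middle term above is the quadratic Wasserstein distance between these two empirical distributions, so it tends to $0$. The last term also tends to $0$, and the first tends to $1/\sqrt2>t$.

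We can thus fix $d\ge4$ with $\Pr(\max_\pi(\pi w)^\top G>t)>\delta$. For all large $n$, the portmanteau theorem gives $\Pr(E)>\delta$, and $t/\sqrt n$ exceeds the right side of (1). This proves the "only if" part of (b). ∎

The same instance refutes Theorem 2 of Ichihara et al. for $\delta>e^{-1/32}$. Choose $t$ with $4\sqrt{\log(1/\delta)}<t<1/\sqrt2$, fix $d$ and then $n$ as above, and let $|D|\to\infty$. The term in $|D|$ vanishes, and the law of the references converges to that of $n$ independent draws from $P_{\rm human}$.
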